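\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Xn}{X^{(n)}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^\intercal}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\textbf{Dirichlet process mixtures under large\\ and data-dependent affine transformations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under regularity conditions, the posterior of a location-scale Dirichlet process mixture of Gaussians (DPM-G) is known to be asymptotically unaffected by a fixed affine transformation $x\mapsto\Cm x+\bv$ of the data. We determine how large the transformation can be when it is chosen after seeing the sample. First, with fixed normal/inverse-Wishart hyperparameters, robustness holds uniformly over $\|\Cm\|+\|\Cm^{-1}\|+\|\bv\|=o(\sqrt n)$, for every true density and every number of degrees of freedom. For a dense class of densities it fails along every other sequence of transformations. As a consequence, standardising Student's $t$ data is harmless exactly when their tails are lighter than Cauchy. Second, we give a proper hyperprior under which robustness is uniform over the entire affine group, and we find the exact range of degrees of freedom for which this happens.
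\end{abstract}

\section{Introduction}

Data are seldom analysed in the units in which they were recorded. They are centred, standardised or whitened, and coordinates of different physical nature are put on a common scale through constants that are largely conventional. Two such conventions may differ by many orders of magnitude, and the choice is usually made with the sample in hand. A guarantee that a density estimate does not depend on the choice should therefore cover transformations that are both large and data-dependent.

We study this question for the Dirichlet process mixture of \citet{Lo84}, in the location-scale Gaussian form (DPM-G) of \citet{Mue96}. The closest work is that of \citet{Arb21}, who introduced the notion of asymptotic robustness used here. Their Theorem~1 says that, for a \emph{fixed} invertible affine map, the posteriors based on the original and on the transformed data merge in probability. It requires a bounded, positive and locally regular true density on $\R^d$ with a moment of order larger than two, and an inverse-Wishart base measure with $\nu_0>(d+1)(2d-3)$ degrees of freedom. Its proof applies the consistency theorem of \citet{Can17} to each dataset. Consistency under a fixed rescaling is also studied by \citet{Shi19}. Other consistency results, for a fixed prior with the true density in its Kullback--Leibler support, include those of \citet{Tok06} and, for univariate location mixtures, \citet{Bar26}. Data-dependent hyperparameters are treated by \citet{Pet14} and \citet{Don18}. The latter obtain contraction rates for univariate location mixtures with exponentially decaying true density, when the base measure has a bounded mean and a variance growing at most like a power of $\log n$. To our knowledge, the set of transformations under which a DPM-G model is robust has not been identified.

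We make two contributions. Theorem~\ref{th:fixed} concerns the model of \citet{Arb21}. It shows that robustness holds almost surely and uniformly over transformations of size $o(\sqrt n)$, with none of their assumptions, and that this range is exact. It yields a sharp tail condition for standardisation and for the usual empirical Bayes specification. Theorem~\ref{th:group} shows that a proper prior, chosen independently of the data and of $n$, can be robust uniformly over \emph{all} invertible affine maps. Within the family of hyperpriors we consider, this happens if and only if $\nu_0$ exceeds an explicit threshold. Neither result follows from posterior consistency at each transformed density, since both concern families of priors over which the mass near the truth is not bounded below.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:theory} states the results. Section~\ref{sec:ex} gives two examples and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{sec:app}.

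\section{Modelling framework}\label{sec:model}

Let $\Xn=(X_1,\dots,X_n)$ be observations in $\R^d$, and let $\phi_\theta$ be the Gaussian density with parameter $\theta=(\mu,\Sigma)$. The DPM-G model with precision $\alpha>0$ and base measure $P_0$ is
\begin{equation}\label{eq:model}
X_i\mid\theta_i\overset{\rm ind}{\sim}\phi_{\theta_i},\qquad
\theta_i\mid\tilde P\overset{\rm iid}{\sim}\tilde P,\qquad
\tilde P\sim DP(\alpha,P_0).
\end{equation}
Its random density is $f=\int\phi_\theta\,\tilde P(\dd\theta)$. The atoms of $\tilde P$ are i.i.d.\ from $P_0$, and its weights are $v_j\prod_{l<j}(1-v_l)$ with independent $v_j\sim\mathrm{Beta}(1,\alpha)$ \citep{Set94}. We take
\begin{equation}\label{eq:base}
P_0=N_d(m_0,\Bm_0)\times IW(\nu_0,\Sm_0),\qquad \nu_0>d-1,
\end{equation}
with $\Bm_0,\Sm_0$ positive definite. Here $\Sigma\sim IW(\nu,\Sm)$ means that $\Sigma^{-1}$ has the Wishart law $W(\nu,\Sm^{-1})$, so $\nu_0>d-1$ only says that $P_0$ is proper.

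Throughout, $g(x)=\Cm x+\bv$ is an invertible affine map, and its size is
\[
|g|=\|\Cm\|+\|\Cm^{-1}\|+\|\bv\|\ge2,
\]
with Euclidean and operator norms. Fit the model to $g(X_1),\dots,g(X_n)$, draw $f_2$ from the posterior, and map it back to $f=|\det\Cm|\,f_2\circ g$. We denote the law of $f$ by $\Pi_g(\cdot\mid\Xn)$. By Proposition~1 of \citet{Arb21}, this is the posterior given the untransformed data under the base measure
\begin{equation}\label{eq:Qg}
Q_g=N_d\big(g^{-1}(m_0),\Cm^{-1}\Bm_0\Cm^{-\intercal}\big)\times IW\big(\nu_0,\Cm^{-1}\Sm_0\Cm^{-\intercal}\big).
\end{equation}

Let $\rho$ be the $L^1$ distance, let $f_1$ be a posterior draw based on the untransformed data, and let $\Pi_2(\cdot\mid\Xn)$ be the joint law of $(f_1,f_2)$. Our results hold for any coupling of the two posteriors. The effect of $g$ is measured by
\[
D_n(g,\eps)=\Pi_2\big(\rho(f_1,|\det\Cm|\,f_2\circ g)>\eps\mid\Xn\big).
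\]
The observations are taken to be i.i.d.\ from a law $F^*$ with Lebesgue density $f^*$. We call the model \emph{robust along} a sequence $g_n$, possibly depending on $\Xn$, if $D_n(g_n,\eps)\to0$ in probability for every $\eps>0$. The theorem of \citet{Arb21} concerns constant sequences.

\section{Theoretical results}\label{sec:theory}

A \emph{projection} of $F^*$ is the law of $v\tp X_1$ for a unit vector $v$. The following conditions are assumed only where stated.
\begin{itemize}
\item[H1.] $\int f^*\log_+f^*<\infty$.
\item[H2.] $\int\log(1+\|x\|)f^*(x)\,\dd x<\infty$.
\item[H3.] No projection is the convolution of a nondegenerate normal law with another law.
\item[H4.] No projection has a density that is real-analytic outside a single point.
\end{itemize}
Conditions H1 and H2 are implied by the assumptions of \citet{Arb21}, and H4 implies H3. By the identity theorem, H4 holds for every compactly supported density, and for every nontrivial mixture of such a density with a Gaussian one. Bounded mixtures of this kind also satisfy the assumptions of \citet{Arb21}, and they are $L^1$-dense among all densities.

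\subsection{Exact range of robustness of the DPM-G model}

\begin{theo}\label{th:fixed}
Consider model \eqref{eq:model} with base measure \eqref{eq:base}.
\begin{itemize}
\item[(i)] Let $f^*$ be any density. For every $\eps>0$ there is $\kappa>0$ such that, almost surely,
\[
\sup_{|g|\le\kappa\sqrt n}\Pi_g\big(\rho(f,f^*)>\eps\mid\Xn\big)\to0
\quad\text{and}\quad
\sup_{|g|\le\kappa\sqrt n}D_n(g,\eps)\to0 .
\]
\item[(ii)] Let $f^*$ satisfy H3. For every $\kappa>0$ there is $\eps>0$ such that, almost surely,
\[
\inf_{g:\,\|\Cm^{-1}\|\ge\kappa\sqrt n}D_n(g,\eps)\to1 .
\]
\item[(iii)] Let $f^*$ have a finite second moment and satisfy H1 and H4. For every $\kappa>0$ there is $\eps>0$ such that, almost surely,
\[
\inf_{|g|\ge\kappa\sqrt n}D_n(g,\eps)\to1 .
\]
\end{itemize}
\end{theo}

The suprema and infima are taken sample by sample. Hence the model is robust along any data-dependent sequence with $|g_n|=o_P(\sqrt n)$, whatever $f^*$ is. Under the conditions of (iii) it is robust along no other sequence.

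The threshold has a simple explanation. Under $Q_g$, the prior probability that a component lies near a prescribed parameter can be as small as $\exp(-c|g|^2)$, while the gain in log-likelihood from using it is of order $n$. For an arbitrary $f^*$ this comparison cannot be made directly, because a small fraction of observations, in the tails or near the poles of $f^*$, may dominate the likelihood. The proof conditions on those observations and shows that the clusters they create cannot absorb the rest of the sample.

\subsubsection{Standardisation and empirical Bayes}

Let $\bar X$ be the sample mean, and let $V_n$ be either the sample covariance matrix or its diagonal part.

\begin{cor}\label{cor}
If
\begin{equation}\label{eq:tail}
t\,F^*(\|x\|>t)\to0\qquad\text{as }t\to\infty,
\end{equation}
then model \eqref{eq:model}--\eqref{eq:base} is robust along $g_n(x)=V_n^{-1/2}(x-\bar X)$. Under H3, condition \eqref{eq:tail} is also necessary.
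\end{cor}

The diagonal case is componentwise standardisation. By \eqref{eq:Qg}, the other case includes the empirical Bayes choice in which $m_0=\bar X$ and $\Bm_0,\Sm_0$ are multiples of the sample covariance. \citet{Arb21} show that this choice is exactly equivariant. Corollary~\ref{cor} and Theorem~\ref{th:fixed}(i) show that, under H3, it is consistent if and only if \eqref{eq:tail} holds.

\subsection{Robustness over the whole affine group}

We now replace the sample mean and covariance in the empirical Bayes choice by a random hyperparameter $u=(m,\Lambda)$. Fix $\gamma_1,\gamma_2>0$ and $\nu_0,a_1,a_2>d-1$. Given $u$, the base measure in \eqref{eq:model} is $Q_u$, where
\begin{equation}\label{eq:hyper}
\begin{gathered}
Q_u=N_d(m,\gamma_1\Lambda)\times IW(\nu_0,\gamma_2\Lambda),\\
(m,\Lambda)\mid\Psi\sim N_d(0,\Psi)\times W(a_1,\Psi),\qquad\Psi\sim IW(a_2,\Id).
\end{gathered}
\end{equation}
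This prior is proper, and $\Lambda$ has the matrix-$F$ law advocated by \citet{Mul18}. We define $\Pi_g$ and $D_n$ as before, using the same prior for both versions of the data.

\begin{theo}\label{th:group}
Consider model \eqref{eq:model} with specification \eqref{eq:hyper}, and let $f^*$ satisfy H1 and H2.
\begin{itemize}
\item[(i)] If $\nu_0>a_2+d$, then for every $\eps>0$, almost surely,
\[
\sup_g\Pi_g\big(\rho(f,f^*)>\eps\mid\Xn\big)\to0\quad\text{and}\quad\sup_gD_n(g,\eps)\to0,
\]
where the suprema are over all invertible affine maps.
\item[(ii)] If $\nu_0\le a_2+d$, then $D_n(g,\eps)\to0$ almost surely for every fixed $g$ and $\eps>0$, but $\sup_gD_n(g,1/2)\to1$ almost surely.
\end{itemize}
\end{theo}

In case (i), the sample size needed for the two analyses to agree does not depend on the transformation. An admissible $a_2$ exists as soon as $\nu_0>2d-1$.

That heavy-tailed priors give way to conflicting data is a classical idea in parametric models \citep{Daw73,And06}, and \citet{Gri10} uses noninformative priors on the overall location and scale of univariate mixtures. Theorem~\ref{th:group} shows that, in a mixture, heavy tails alone are not enough. Suppose that the data are stretched by a factor $1/\sigma$ away from a hyperplane through $d$ observations. If $u$ follows the data, the hyperprior contributes a factor $\sigma^{a_2}$. If it does not, one wide cluster contributes $\sigma^{\nu_0}$, and the $d$ observations, kept as singletons, contribute $\sigma^{-d}$. The theorem says that this is the worst configuration.

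\section{Examples}\label{sec:ex}

\subsection{Data from Student's $t$-distribution}

Let $F^*$ be a $d$-variate $t$-distribution with $k>0$ degrees of freedom. The characteristic functions of its projections decay only exponentially, so H3 holds. Moreover $F^*(\|x\|>t)\asymp t^{-k}$. By Corollary~\ref{cor}, standardisation is asymptotically harmless if and only if $k>1$. This covers the case $k=2$, for which \citet{Arb21} give numerical evidence of robustness under fixed rescalings. For Cauchy data, the posterior based on the raw sample is consistent and the one based on the standardised sample is not. Under \eqref{eq:hyper} with $\nu_0>a_2+d$, both are consistent for every $k>0$.

\subsection{Data with incommensurable components}

The astronomical data of \citet{Arb21} combine positions, velocity and metallicity, with $d=4$, and their theorem requires $\nu_0>25$. In this dimension Theorem~\ref{th:fixed} and Corollary~\ref{cor} apply to every $\nu_0>3$. Specification \eqref{eq:hyper} with $a_1=a_2=4$ and $\nu_0=9$ is robust uniformly over all choices of dimensional constants.

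\section{Conclusions}\label{sec:conc}

A DPM-G model with fixed hyperparameters tolerates affine transformations of size $o(\sqrt n)$ and, in general, no larger ones. A proper hyperprior removes this limit, provided that its tail is sufficiently heavier than that of the component covariances. Both thresholds are exact. We do not claim that the conditions on $f^*$ in Theorem~\ref{th:fixed}(ii)--(iii) and Theorem~\ref{th:group} are the weakest possible. The results concern density estimation, and we have not addressed the robustness of the estimated partition.

\appendix
\section{Appendix}\label{sec:app}

The proofs bound the numerator and denominator of the posterior separately, as in \citet{Sch65} and \citet{Bar99}. Truncation at order $n/\log n$ components is used by \citet{Can17}, following \citet{She13}. Our tests are in the spirit of \citet{Yat85}, and we discretise the hyperparameters as do \citet{Don18}. The thinning in Lemma~\ref{lem:thin} is a variant of Maurey's sampling argument \citep{Pis81}.

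\subsection{Notation and preliminary facts}

Constants $c,C>0$ may change from line to line. They may depend on the prior, on $f^*$ and on quantities fixed earlier, but not on $n$, $g$ or the sample. \emph{Eventually} means almost surely for all large $n$. An event is \emph{negligible} if its posterior probability tends to zero almost surely, uniformly over the maps $g$ under consideration. We write $\E^*$ for expectation under $F^*$, $\preceq$ for the positive semidefinite order, and $[n]=\{1,\dots,n\}$.

For $A\subset[n]$, the ties in $\theta_A=(\theta_i)_{i\in A}$ split $A$ into $K_A$ clusters $I_j$, with sizes $n_j$ and kernels $\phi_j$. Under a nonatomic base measure $Q$, the prior law $U_Q$ of $\theta_A$ gives this partition probability $\prod_j\{\alpha(n_j-1)!\}/(\alpha)_{|A|}$, where $(\alpha)_k$ is the rising factorial, and the cluster parameters are i.i.d.\ from $Q$ \citep{Lo84}. Put
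\[
p_Q(A;E)=\int_E\prod_{i\in A}\phi_{\theta_i}(X_i)\,U_Q(\dd\theta_A),\qquad
\ell(A)=\prod_{i\in A}f^*(X_i),\qquad
\hat f_A=\frac1{|A|}\sum_{i\in A}\phi_{\theta_i}.
\]
We omit $E$ when it is the whole space, set empty products to one, and write $p_g$ for $p_{Q_g}$.

\paragraph{Splitting the sample.}
Let $G,B\subset[n]$ be disjoint. On the event that no cluster meets both sets, the law of $\theta_{G\cup B}$ is the product of the laws of $\theta_G$ and $\theta_B$, multiplied by $(\alpha)_{|G|}(\alpha)_{|B|}/(\alpha)_{|G|+|B|}$. Since $(\alpha)_k/k!\asymp(k+1)^{\alpha-1}$, for $n\ge2$ we get
\begin{gather}
p_Q(G\cup B)\ge n^{-C}\binom n{|B|}^{-1}p_Q(G)\,p_Q(B),\label{eq:split}\\
\Pi_g(A\text{ is a union of clusters},\ \theta_A\in E\mid\Xn)\le p_g(A;E)/p_g(A).\label{eq:union}
\end{gather}
Let $\Pb_Q^{G,B}$ be the law under which $\theta_{G\cup B}$ is drawn from its posterior given $(X_i)_{i\in B}$, then $X_i\sim\phi_{\theta_i}$ independently for $i\in G$, the other observations being held fixed. By Fubini's theorem, for every Borel set $\Omega$,
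\begin{equation}\label{eq:cm}
\E^*\Big[1_\Omega(\Xn)\frac{p_Q(G\cup B;E)}{p_Q(B)\,\ell(G)}\,\Big|\,X_i,\,i\notin G\Big]
\le\Pb_Q^{G,B}(\theta_{G\cup B}\in E,\ \Xn\in\Omega).
\end{equation}

\paragraph{From latent parameters to densities.}
Given $\theta_{[n]}$, the measure $\tilde P$ is a Dirichlet process with parameter measure $\alpha Q+\sum_i\delta_{\theta_i}$. The weight $w_j$ of the $j$th cluster is thus $\mathrm{Beta}(n_j,\alpha+n-n_j)$, and $\E|w_j-n_j/n|\le\sqrt{n_j}/n+\alpha n_j/n^2$. Summing over the clusters that meet $G$, we have
\[
\rho(f,\hat f_G)\le2\sum_j\Big(\frac{|I_j\cap G|}{|G|}-w_j\Big)_+\le\frac{2|G^c|}n+2\sum_j\Big|w_j-\frac{n_j}n\Big|,
\]
and therefore
\begin{equation}\label{eq:transfer}
\E\big[(\rho(f,\hat f_G)-2|G^c|/n)_+\mid\theta_{[n]}\big]\le2\sqrt{K_G/n}+2\alpha/n .
\end{equation}

\paragraph{Conjugacy.}
Let $Q=N_d(m,\Bm)\times IW(\nu_0,\Sm)$ and $r_i=(X_i-\mu_i)\tp\Sigma_i^{-1}(X_i-\mu_i)$. Given the data, the partition and the means, the cluster precision matrices are independent Wishart. It follows that $\sum_ir_i+\sum_{\rm clusters}\Tr(\Sm\Sigma^{-1})$ is chi-squared with $d(n+\nu_0K_{[n]})$ degrees of freedom. With $C_0=2d(\nu_0+1)$, the event
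\begin{equation}\label{eq:chi}
\mathcal C_n=\Big\{\sum_ir_i\le C_0n\ \text{ and }\ \Sigma_i\succeq\Sm/(C_0n)\text{ for all }i\Big\}
\end{equation}
therefore has posterior probability at least $1-C/n$, for all data and all $(m,\Bm,\Sm)$.

Integrating out $\Sigma$, the likelihood of the mean of a cluster $I$ of size $k$ is a constant, depending only on $(k,\nu_0,d)$, times
\begin{equation}\label{eq:student}
(\det\Sm)^{\nu_0/2}\det\Big\{\Sm+\sum_{i\in I}(X_i-\mu)(X_i-\mu)\tp\Big\}^{-(\nu_0+k)/2}.
\end{equation}
The second determinant is proportional to $1+k\|(\Sm+W_I)^{-1/2}(\mu-\bar X_I)\|^2$, where $\bar X_I$ and $W_I$ are the mean and scatter matrix of the cluster. As $z\mapsto\log(1+\|z\|^2)$ is $1$-Lipschitz, the logarithm of \eqref{eq:student} is $Cn^{3/2}$-Lipschitz in $\Sm^{-1/2}\mu$, for all data.

\paragraph{Elementary bounds.}
Put $|\theta|=\max(\|\mu\|,\|\Sigma\|^{1/2})$. Projecting on $\mu$, or on a leading eigenvector of $\Sigma$, gives
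\begin{equation}\label{eq:ball}
\int_{\|x\|\le r}\phi_\theta(x)\,\dd x\le2r/|\theta|.
\end{equation}
If $\Sigma'-\Sigma$ is positive definite, completing the square gives
\begin{equation}\label{eq:ratio}
\sup_x\frac{\phi_\theta(x)}{\phi_{\theta'}(x)}=\Big(\frac{\det\Sigma'}{\det\Sigma}\Big)^{1/2}\exp\Big\{\tfrac12(\mu-\mu')\tp(\Sigma'-\Sigma)^{-1}(\mu-\mu')\Big\}.
\end{equation}
The density of $Q_g$ at $\theta$ is $|\det\Cm|^{d+2}$ times that of $P_0$ at $(g(\mu),\Cm\Sigma\Cm\tp)$. On a compact parameter set, $\|g(\mu)\|^2$ and $\|(\Cm\Sigma\Cm\tp)^{\pm1}\|$ are $O(|g|^2)$. So every nonempty open set $U$ satisfies
\begin{equation}\label{eq:mass}
Q_g(U)\ge\exp(-C_U|g|^2)\qquad\text{for all }g.
\end{equation}
Finally, the scatter matrix of the sample dominates the sum of the scatter matrices of consecutive blocks of $d+1$ observations. These are i.i.d.\ and positive definite, so eventually
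\begin{equation}\label{eq:scatter}
\sum_i(X_i-\bar X)(X_i-\bar X)\tp\succeq cn\,\Id .
\end{equation}

\subsection{Proof of Theorem~\ref{th:fixed}}

We use five lemmas, proved in Appendix~\ref{sec:lemmas}. The first provides one test that works for all base measures.

\begin{lemma}\label{lem:test}
For every $\eps\in(0,1)$ there are $\eta>0$ and Borel sets $\mathcal T_n$, with $\Xn\in\mathcal T_n$ eventually, having the following property. Put $H=\eta n/\log n$ and
\[
E_{G,B}=\{K_{G\cup B}-K_B>H/2\}\cup\{K_G\le H,\ \rho(\hat f_G,f^*)>\eps\}.
\]
For large $n$, all nonatomic $Q$, all disjoint $G,B$ with $|G^c|\le\eps n/8$, and all values of the observations outside $G$,
\[
\Pb_Q^{G,B}(E_{G,B},\ \Xn\in\mathcal T_n)\le e^{-\eta n/5}.
\]
\end{lemma}

\begin{lemma}\label{lem:den}
Let $\gamma,L>0$ and $M<\infty$, where $M=\infty$ is also allowed under H1. There is $C$ such that, eventually,
\[
p_g(G)\ge e^{-\gamma n-C|g|^2}\ell(G)
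\]
for all $g$ and all $G\subset\{i:f^*(X_i)\le M\}$ with $\sum_{i\in G}\|X_i\|^2\le Ln$.
\end{lemma}

\begin{lemma}\label{lem:net}
For large $n$ and each $R\in\{2,4,8,\dots\}$ there is a deterministic family $\mathcal Q_{n,R}$ of at most $(nR)^C$ base measures of the form \eqref{eq:base} with the following property. To each $g$ with $|g|\le R$ one can attach $Q\in\mathcal Q_{n,R}$ such that $Q_g\le2Q$ and, for all data, $A$ and $E$,
\[
p_g(A;E)\le2p_Q(A;E),\qquad p_Q(A)\le Cp_g(A).
\]
The normal factors $N_d(m,\Bm)$ of $Q_g$ and $N_d(m',\Bm')$ of $Q$ satisfy $\Bm'\preceq2\Bm$ and $\|\Bm^{-1/2}(m'-m)\|\le1$.
\end{lemma}

By Markov's inequality and the Borel--Cantelli lemma, any nonnegative variables $Y_Q=Y_{n,R,Q}$ eventually satisfy
\begin{equation}\label{eq:bc}
Y_Q\le(nR)^C\,\E^*Y_Q\qquad\text{for all }R\text{ and all }Q\in\mathcal Q_{n,R}.
\end{equation}

The last two lemmas deal with the poles of $f^*$. One limits the height of a component fitted to ordinary observations. The other shows that a small set of observations, wherever they lie, is unlikely to be split among many components of low height.

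\begin{lemma}\label{lem:height}
Let $M_0,T<\infty$. There is $C$ such that, eventually,
\[
\prod_{i\in I}\phi_\theta(X_i)\le n^C(Cn/|I|)^{|I|}
\]
for all nonempty $I\subset\{i:f^*(X_i)\le M_0\}$ and all $\theta$ with $|\theta|\le T$ and $\Sigma\succeq n^{-3}\Id$.
\end{lemma}

\begin{lemma}\label{lem:thin}
Let $\eta,L>0$ and $H=\eta n/\log n$. For the clusters of $\theta_B$ put $h_j=\max(1,n_j\|\phi_j\|_\infty/n)$, and let
\[
E'_B=\Big\{K_B\ge H/2,\ \prod_jh_j^{n_j}\le n^{K_B/4}\Big\}.
\]
There are $\tau,\kappa>0$ such that, for large $n$, we have $p_Q(B;E_B')\le e^{-\eta n/5}p_Q(B)$ whenever $|B|\le\tau n$, $\sum_{i\in B}\|X_i\|^2\le Ln$, and $Q$ is nonatomic with $Q\ge Q_g/2$ for some $|g|\le\kappa\sqrt n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:fixed}(i)]
By the triangle inequality it is enough to find, for each $\eps\in(0,1)$, a $\kappa$ for which $\{\rho(f,f^*)>2\eps\}$ is negligible over $|g|\le\kappa\sqrt n$. We start with $\kappa=1$ and decrease it finitely many times. Lemma~\ref{lem:net} is used with $\sqrt n\le R<2\sqrt n$, and $Q$ denotes the measure attached to $g$.

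Take $\eta,H,\mathcal T_n$ from Lemma~\ref{lem:test} and put $\gamma=\eta/25$. Choose $\delta\le\eps/32$ so small that there are at most $e^{\gamma n}$ disjoint pairs $(G,B)$ with $|G^c|\le4\delta n$. Choose $M_0$ so that
\[
G_0=\{i:\|X_i\|\le M_0,\ f^*(X_i)\le M_0\}
\]
eventually satisfies $|G_0^c|\le\delta n/2$.

\emph{Step 1: few observations belong to wide or remote components.}
Define $T$ by $(2M_0/T)^{\delta/2}=e^{-4}$, and let $\mathcal W$ be the event that $|\theta_i|>T$ for more than $\delta n$ indices. Put
\[
Y_Q=\sum_{G:\,|G^c|\le\delta n/2}1\{\|X_i\|\le M_0\text{ for all }i\in G\}\frac{p_Q([n];\mathcal W)}{p_Q(G^c)\,\ell(G)}.
\]
On $\mathcal W$, each such $G$ contains at least $\delta n/2$ indices with $|\theta_i|>T$. Thus \eqref{eq:cm} and \eqref{eq:ball} give $\E^*Y_Q\le2^ne^{-4n}$. By \eqref{eq:split} and Lemma~\ref{lem:den}, eventually
\[
p_g([n])\ge n^{-C}2^{-n}e^{-n-C\kappa^2n}\,\ell(G_0)\,p_g(G_0^c).
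\]
Take $\kappa$ with $C\kappa^2\le1$. Lemma~\ref{lem:net} and \eqref{eq:bc} then give $\Pi_g(\mathcal W\mid\Xn)\le n^C(4e^{-2})^n$, so $\mathcal W$ is negligible.

\emph{Step 2: selection of clusters.}
Put $L=2T^2(1+C_0)$ and take $\tau,\kappa$ small enough for Lemma~\ref{lem:thin}, with $\sqrt\tau\le\delta$. One more restriction on $\tau$ is imposed below. Given $\tau$, choose $M$ with $F^*(f^*>M)<\tau$, and call $i$ \emph{exceptional} if $f^*(X_i)>M$. Eventually there are at most $\tau n$ exceptional indices.

Let $A$ be the union of the clusters that have $|\theta|\le T$, at least half of their indices in $G_0$, and a proportion at most $\sqrt\tau$ of exceptional indices. Let $B$ be the set of exceptional indices in $A$, and let $G=A\setminus B$. Outside $\mathcal W$, the three requirements discard at most $\delta n$, $\delta n$ and $\sqrt\tau n$ indices respectively. Also $\|X_i\|^2\le2T^2(1+r_i)$ for $i\in A$. Hence, on $\mathcal C_n\setminus\mathcal W$,
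\begin{equation}\label{eq:adm}
|G^c|\le4\delta n,\quad|B|\le\tau n,\quad\sum_{i\in G\cup B}\|X_i\|^2\le Ln,\quad f^*(X_i)\le M\text{ for }i\in G.
\end{equation}

On $\mathcal C_n$ we have $\Sigma_i\succeq n^{-3}\Id$ for large $n$, because $|g|\le\sqrt n$. For a cluster $I_j\subset A$ put $k_j=|I_j\cap G_0|\ge n_j/2$. Lemma~\ref{lem:height} gives
\[
\|\phi_j\|_\infty^{k_j}\exp\Big(-\frac12\sum_{i\in I_j}r_i\Big)\le n^C(Cn/k_j)^{k_j},
\]
so that $n_j\log_+(n_j\|\phi_j\|_\infty/n)\le C(\log n+n_j+\sum_{i\in I_j}r_i)$. Since $|I_j\cap B|\le\sqrt\tau\,n_j$, summing gives
\begin{equation}\label{eq:heights}
\sum_j|I_j\cap B|\log_+\big(|I_j\cap B|\,\|\phi_j\|_\infty/n\big)\le C_1\sqrt\tau\,(n+K_A\log n),
\end{equation}
where $C_1$ depends on neither $\tau$ nor $M$. We require $C_1\sqrt\tau(2/\eta+2)\le1/4$.

Suppose that $K_A>H$ and $K_A-K_B\le H/2$. Then $K_B\ge K_A/2\ge H/2$, so the right side of \eqref{eq:heights} is at most $(K_B\log n)/4$, and $E_B'$ holds. Consequently, on $\mathcal C_n\setminus\mathcal W$, either $E_{G,B}\cup E'_B$ holds, or
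\begin{equation}\label{eq:good}
K_G\le H\quad\text{and}\quad\rho(\hat f_G,f^*)\le\eps .
\end{equation}

\emph{Step 3: the first alternative is negligible.}
Summing over deterministic disjoint pairs with $|G^c|\le4\delta n$ and $|B|\le\tau n$, put
\[
Y'_Q=\sum_{(G,B)}1\Big\{\Xn\in\mathcal T_n,\ \sum_{i\in B}\|X_i\|^2\le Ln\Big\}\frac{p_Q(G\cup B;E_{G,B}\cup E_B')}{p_Q(B)\,\ell(G)}.
\]
We have $\Pb_Q^{G,B}(E'_B)=p_Q(B;E'_B)/p_Q(B)$. So \eqref{eq:cm} and Lemmas~\ref{lem:test} and~\ref{lem:thin} give $\E^*Y_Q'\le2e^{\gamma n-\eta n/5}=2e^{-4\gamma n}$. By \eqref{eq:split} and Lemma~\ref{lem:den}, eventually every pair satisfying \eqref{eq:adm} has
\[
p_g(G\cup B)\ge n^{-C}e^{-2\gamma n-C\kappa^2n}\,\ell(G)\,p_g(B).
\]
Take $\kappa$ with $C\kappa^2\le\gamma$, and sum \eqref{eq:union} over these pairs. By Lemma~\ref{lem:net} and \eqref{eq:bc}, the first alternative eventually has posterior probability at most $n^Ce^{3\gamma n}Y'_Q\le n^{C}e^{-\gamma n}$.

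Thus \eqref{eq:adm} and \eqref{eq:good} hold outside a negligible event. Given the data, $G$ is a function of $\theta_{[n]}$. Since $H/n\to0$ and $2|G^c|/n\le\eps/4$, inequality \eqref{eq:transfer} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}(ii) and (iii)]
Metrise weak convergence by $\omega(F,F')=\sum_{k\ge1}2^{-k}|\int\psi_k\,\dd(F-F')|$, for suitable continuous $\psi_k:\R^d\to[0,1]$, and identify densities with their laws. Then $\omega\le\rho$. The mean and variance of a Dirichlet process give $\E[\omega(f,\hat f_{[n]})\mid\theta_{[n]}]\le n^{-1/2}+\alpha/n$. By part (i), the posterior for the untransformed data is consistent. It therefore suffices to find $\eps>0$ such that $\{\omega(\hat f_{[n]},f^*)<3\eps\}$ is negligible.

For (ii), let $v$ be a leading unit eigenvector of $\Cm^{-1}\Sm_0\Cm^{-\intercal}$. Its eigenvalue is at least $c\kappa^2n$. On $\mathcal C_n$ we then have $v\tp\Sigma_iv\ge\sigma_0^2:=c\kappa^2/C_0$ for all $i$. So a projection of $\hat f_{[n]}$ has $N(0,\sigma_0^2)$ as a convolution factor. The laws with this property form a weakly closed set, because along a convergent sequence the directions have a convergent subsequence and the other factors are tight. By H3 this set has positive $\omega$-distance from $F^*$, which proves (ii).

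For (iii), part (ii) deals with $\|\Cm^{-1}\|\ge\kappa\sqrt n/2$. We may thus assume
\begin{equation}\label{eq:stretch}
\|\Cm\|+\|\bv\|\ge|g|/2 .
\end{equation}
For an integer $T\ge1$ put $V_{g,T}=\{\theta:\|g(\mu)\|>|g|/T\}$. We claim that, for some integer $N_T$, the event that more than $N_T$ cluster parameters lie in $V_{g,T}$ is negligible.

Use Lemma~\ref{lem:net} with $|g|\le R<2|g|$, so that $n\le R^2/\kappa^2$. In its notation, $\|\Bm^{-1/2}(\mu-m)\|=\|\Bm_0^{-1/2}(g(\mu)-m_0)\|$. Hence, for large $n$, the set $V_{g,T}$ is contained in $V'=\{\|\Bm'^{-1/2}(\mu-m')\|>cR/T\}$. This set depends on $g$ only through $(Q,R)$, and $Q(V')\le e^{-c_TR^2}$. The prior probability that at least $N$ cluster parameters lie in $V'$ is at most $\{nQ(V')\}^N$. Apply \eqref{eq:cm} with $B=\emptyset$, then \eqref{eq:bc}, and Lemma~\ref{lem:den} with $G=[n]$ and $M=\infty$. Eventually, the posterior probability of at least $N$ parameters in $V_{g,T}$ is at most
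\[
(nR)^C\big(ne^{-c_TR^2}\big)^Ne^{n+CR^2}.
\]
For large $N$ this tends to zero uniformly over $R\ge\kappa\sqrt n$, which proves the claim.

It remains to prove a deterministic statement. There are $T_0$ and $\eps>0$ such that $\omega(\int\phi_\theta P(\dd\theta),f^*)\ge3\eps$ whenever $g$ satisfies \eqref{eq:stretch} and the discrete law $P$ has at most $N_T$ atoms in $V_{g,T}$ for each $T\le T_0$.

Otherwise there are pairs $(g_k,P_k)$ satisfying these constraints for $T\le k$, whose mixtures converge weakly to $F^*$. By \eqref{eq:ball}, the $P_k$ are tight on the parameter space enlarged to include singular $\Sigma$. Along a subsequence, $P_k\to P$ weakly, $F^*=\int N_d(\mu,\Sigma)\,\dd P$, and $g_k/|g_k|$ converges to an affine map $\bar g$. By \eqref{eq:stretch}, $\bar g$ is not identically zero. The support of $P$ has at most $N_T$ points in $\{\|\bar g(\mu)\|>1/T\}$. Indeed, small disjoint balls around any finite collection of such points lie in $V_{g_k,T}$ and are charged by $P_k$, for large $k$.

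Some coordinate of $\bar g$ is either a nonzero constant or a nonzero multiple of $v\tp\mu-z$ with $\|v\|=1$. In the first case choose $v,z$ arbitrarily. In both cases, for each $\delta>0$, only finitely many support points have $|v\tp\mu-z|>\delta$. So $v\tp\mu$ takes countably many values under $P$. As $v\tp X_1$ has no atoms, $\sigma^2:=v\tp\Sigma v$ is positive $P$-almost surely. The density of $v\tp X_1$ is then
\[
y\mapsto\int(2\pi\sigma^2)^{-1/2}\exp\{-(y-v\tp\mu)^2/(2\sigma^2)\}\,\dd P .
\]
Fix a real $y_0\ne z$ and put $\delta=|y_0-z|/4$. Apart from finitely many entire terms, the integral is over $|v\tp\mu-z|\le\delta$. For complex $y$ with $|y-y_0|<\delta$, the integrand there has modulus at most $\sup_{\sigma>0}\sigma^{-1}e^{-3\delta^2/(2\sigma^2)}<\infty$. The density is therefore analytic outside $z$, contradicting H4.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

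By \eqref{eq:scatter}, $\|V_n^{-1/2}\|$ is eventually bounded. Some fixed ball eventually contains at least half of the observations. If $\bar X'$ is their mean, the sample covariance dominates $\frac12(\bar X-\bar X')(\bar X-\bar X')\tp$. Hence $\|V_n^{-1/2}\bar X\|$ is also eventually bounded, for both choices of $V_n$. By Theorem~\ref{th:fixed}(i)--(ii), it remains to show that $\Tr V_n=o_P(n)$ if and only if \eqref{eq:tail} holds.

Under \eqref{eq:tail}, $\max_i\|X_i\|\le n$ with probability tending to one, and
\[
\E^*\big[\|X_1\|^2;\|X_1\|\le n\big]\le\int_0^n2tF^*(\|x\|>t)\,\dd t=o(n).
\]
So $\Tr V_n=o_P(n)$. Conversely, $\|X_i-X_1\|^2\le2n\Tr V_n$. Thus $\Tr V_n=o_P(n)$ implies $\max_i\|X_i\|=o_P(n)$, whence $nF^*(\|x\|>n)\to0$. \qed

\subsection{Proof of Theorem~\ref{th:group}}

Write $p_u=p_{Q_u}$, and let $\Pb_u$ be the marginal law of the sample given $u$. Put $s=(a_1+a_2+1)/2$ and
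\begin{gather*}
\dd u=(\det\Lambda)^{-(d+1)/2}\dd m\,\dd\Lambda,\qquad
\lambda(u)=1+\max(\|m\|,\|\Lambda\|^{1/2}),\\
\mathcal K=\{u:\|m\|\le1,\ \Id/2\preceq\Lambda\preceq\Id\}.
\end{gather*}
Integrating out $\Psi$ shows that the hyperprior has $\dd u$-density proportional to $(\det\Lambda)^{a_1/2}\det(\Id+\Lambda+mm\tp)^{-s}$. By \eqref{eq:Qg}, $\Pi_g$ is the posterior given $\Xn$ under the hyperprior with density proportional to
\begin{equation}\label{eq:hg}
h_g(u)=\frac{(\det\Lambda)^{a_1/2}}{\Delta_g(u)^{s}},\qquad
\Delta_g(u)=\det\{(\Cm\tp\Cm)^{-1}+\Lambda+(m-z)(m-z)\tp\},
\end{equation}
where $z=g^{-1}(0)$. We begin with two estimates valid for all $\nu_0>d-1$.

\paragraph{Large hyperparameters.}
A draw from $Q_u$ is $\theta=(m+\Lambda^{1/2}\mu_0,\Lambda^{1/2}\Sigma_0\Lambda^{1/2})$ with $(\mu_0,\Sigma_0)\sim Q_{(0,\Id)}$. Thus $\lambda(u)-1\le\xi|\theta|$, where $\xi=(1+\|\mu_0\|)(1+\|\Sigma_0^{-1}\|^{1/2})$ has moments of all orders. Apply \eqref{eq:ball} and H\"older's inequality to the first $N$ observations. For $r\ge1$ and $n\ge N$ this gives
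\begin{equation}\label{eq:far}
\Pb_u\big(\max_i\|X_i\|\le r\big)\le C_N\{r/\lambda(u)\}^N .
\end{equation}
Since $a_1>d-1$, the integral of $(\det\Lambda)^{a_1/2}\dd u$ over $\{\lambda\le t\}$ is finite and grows polynomially in $t$. By \eqref{eq:far} and Fubini's theorem, for large $n$ and Lebesgue-almost every sample,
\begin{equation}\label{eq:finite}
\int(\det\Lambda)^{a_1/2}p_u([n])\,\dd u<\infty .
\end{equation}
In particular, eventually the posterior is well defined for all $g$ at once.

\paragraph{The denominator.}
For every $\gamma>0$, eventually
\begin{equation}\label{eq:den}
\inf_{u\in\mathcal K}p_u([n])\ge e^{-\gamma n}\ell([n]).
\end{equation}
To see this, take an integer $J\ge1$ and let $B=\{i:\|X_i\|>e^J\}$. Partition $B$ into the nonempty sets $\{i:e^{j-1}<\|X_i\|\le e^j\}$, of sizes $k_j$. By the multinomial theorem, this partition has prior probability at least
\[
c^{|B|}\prod_jk_j!\big/|B|!\ge c^{|B|}\prod_j2^{-jk_j}.
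\]
For $u\in\mathcal K$, the set $\{\|\mu\|\le1,\ e^{2j}\Id\preceq\Sigma\preceq2e^{2j}\Id\}$ has $Q_u$-probability at least $e^{-Cj}$, and its kernels are at least $e^{-Cj}$ on $\{\|x\|\le e^j\}$. Hence, with $C$ independent of $J$,
\[
p_u(B)/\ell(B)\ge\exp\Big[-\sum_{i\in B}\{C\log\|X_i\|+\log_+f^*(X_i)\}\Big].
\]
By H1, H2 and the strong law, for large $J$ both the right side and $\binom n{|B|}^{-1}$ eventually exceed $e^{-\gamma n/4}$. Lemma~\ref{lem:den}, with $P_0=Q_{(0,\Id)}$ and $g(x)=\Lambda^{-1/2}(x-m)$, gives $p_u(B^c)\ge ce^{-\gamma n/4}\ell(B^c)$. Now \eqref{eq:split} yields \eqref{eq:den}.

\paragraph{Fixed transformations.}
Fix $\eps\in(0,1)$, take $\eta,\mathcal T_n$ from Lemma~\ref{lem:test}, and put $E=E_{[n],\emptyset}$. Outside $E$ we have $K_{[n]}\le H/2$ and $\rho(\hat f_{[n]},f^*)\le\eps$. By \eqref{eq:transfer}, consistency follows once $E$ is shown to be negligible for each $\eps$. For every Borel set $\Omega$, \eqref{eq:cm} and Lemma~\ref{lem:test} give
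\begin{equation}\label{eq:num}
\E^*\big[1_{\mathcal T_n\cap\Omega}(\Xn)\,p_u([n];E)/\ell([n])\big]\le\min\{e^{-\eta n/5},\Pb_u(\Omega)\}.
\end{equation}
For fixed $g$, integrate this against the proper hyperprior, with $\Omega$ the whole space. Markov's inequality, the Borel--Cantelli lemma and \eqref{eq:den} show that $\Pi_g(E\mid\Xn)\to0$ almost surely. So each $\Pi_g$ is consistent, which proves the first assertion of (ii).

\begin{proof}[Proof of Theorem~\ref{th:group}(i)]
\emph{Step 1: one envelope for all $g$.}
Rescale $h_g$ to $\tilde h_g=\Delta_g(0,\Id)^sh_g$, which leaves the posterior unchanged. For $u\in\mathcal K$ we have $(m-z)(m-z)\tp\preceq2\Id+2zz\tp$, so $\Delta_g(u)\le3^d\Delta_g(0,\Id)$. For any $u$, let $\mathbf N\succeq\Lambda$ be the matrix in \eqref{eq:hg} whose determinant is $\Delta_g(u)$. Then
\[
(\Cm\tp\Cm)^{-1}+\Id+zz\tp\preceq2\{\mathbf N+(1+\|m\|^2)\Id\},
\]
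and so
\[
\frac{\Delta_g(0,\Id)}{\Delta_g(u)}\le2^d\det\{\Id+(1+\|m\|^2)\Lambda^{-1}\}\le\frac{C\lambda(u)^{2d}}{\det\Lambda}.
\]
With $q=(a_2+1)/2$ we obtain, for all $g$,
\begin{equation}\label{eq:env}
c\,1_{\mathcal K}(u)\le\tilde h_g(u)\le\bar h(u):=C\lambda(u)^{2ds}(\det\Lambda)^{-q}.
\end{equation}

\emph{Step 2: nearly singular hyperparameters.}
The envelope has infinite mass near $\det\Lambda=0$, and this is where $\nu_0>a_2+d$ is needed. The condition allows us to fix $q'$ with $q<q'<(\nu_0-d+1)/2$. Let $(Z_1,\dots,Z_n)\sim\Pb_{(0,\Id)}$ and $W=\sum_iZ_iZ_i\tp$. We first show that
\begin{equation}\label{eq:mom}
\E(\det W)^{q'}\le n^C .
\end{equation}
By the Cauchy--Binet formula and exchangeability, it suffices to show that $\det(Z_1,\dots,Z_d)^2$ has a finite moment of order $q'$. Condition on the partition of $\{1,\dots,d\}$, and let $\mathbf Z_j$ be the matrix whose columns are the observations in cluster $j$. Fischer's inequality gives
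\[
\det(Z_1,\dots,Z_d)^2\le\prod_j\det(\mathbf Z_j\tp\mathbf Z_j)\le\prod_j\det(\Id+\mathbf Z_j\mathbf Z_j\tp),
\]
and the factors are independent. If cluster $j$ has parameter $(\mu,\Sigma)$, then $\mathbf Z_j=\Sigma^{1/2}\mathbf Y$, where each column of $\mathbf Y$ is $\Sigma^{-1/2}\mu$ plus a standard normal vector. The corresponding factor is at most $(\|\Sigma^{-1}\|+\|\mathbf Y\|^2)^d\det\Sigma$. The first term has moments of all orders. By Bartlett's decomposition, $\det\Sigma^{-1}$ is a multiple of a product of independent chi-squared variables with $\nu_0,\dots,\nu_0-d+1$ degrees of freedom. So $\det\Sigma$ has moments of all positive orders below $(\nu_0-d+1)/2$, and H\"older's inequality proves \eqref{eq:mom}.

For $r\ge1$ let
\[
\Omega_n=\Big\{\max_i\|X_i\|\le r,\ \sum_i(X_i-\bar X)(X_i-\bar X)\tp\succeq\Id\Big\}.
\]
We claim that, for $t\ge2$ and with $C$ independent of $r$ and $t$,
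\begin{equation}\label{eq:haar}
\int_{\lambda(u)\le t}(\det\Lambda)^{-q'}\,\Pb_u(\Omega_n)\,\dd u\le(nrt)^C .
\end{equation}
Up to a constant, $(\det\Lambda)^{-(d+1)/2}\dd\Lambda$ is the image under $\Gamma\mapsto\Gamma\Gamma\tp$ of the Haar measure $|\det\Gamma|^{-d}\dd\Gamma$ on invertible matrices, which is both left and right invariant. When $\Lambda=\Gamma\Gamma\tp$, the sample $(m+\Gamma Z_i)_{i\le n}$ has law $\Pb_u$. If this sample lies in $\Omega_n$ and $\|m\|\le t$, then
\[
\Id\preceq\Gamma W\Gamma\tp\preceq n(r+t)^2\Id .
\]
In particular $(\det\Lambda)^{-1}\le\det W$. The substitution $\Gamma\mapsto\Gamma W^{1/2}$ shows that the set of such $\Gamma$ has Haar measure at most $\{2\sqrt n(r+t)\}^{d^2}$. Integrating over $\Gamma$, then over $\|m\|\le t$, and using \eqref{eq:mom} gives \eqref{eq:haar}.

\emph{Step 3: conclusion.}
For $t=2,4,8,\dots$, consider the shell $\{t/2\le\lambda(u)<t\}$. By \eqref{eq:far}, on this shell
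\[
\min\{e^{-\eta n/5},\Pb_u(\Omega_n)\}\le\zeta_t:=C_Ne^{-\eta n/10}(r/t)^{N/2}.
\]
Split the shell according to whether $\det\Lambda\ge x$, and use \eqref{eq:haar} where $\det\Lambda<x$. The integral of $\bar h(u)\min\{e^{-\eta n/5},\Pb_u(\Omega_n)\}$ over the shell is at most
\[
(nrt)^C\big\{\zeta_tx^{-q-(d+1)/2}+x^{q'-q}\big\}.
\]
Choose $x$ to make the two terms equal. The bound becomes $2(nrt)^C\zeta_t^\vartheta$, where $\vartheta=(q'-q)/\{q'+(d+1)/2\}>0$ and $C$ does not depend on $N$. Fix $N$ so large that the bounds are summable in $t$. By \eqref{eq:num}, the variable
\[
Y_n=1_{\mathcal T_n\cap\Omega_n}(\Xn)\int\bar h(u)\frac{p_u([n];E)}{\ell([n])}\,\dd u
\]
satisfies $\E^*Y_n\le(nr)^{C_2}e^{-\vartheta\eta n/10}$, with $C_2$ independent of $r$.

Take $r=e^{\gamma n}$ with $0<(C_2+1)\gamma<\vartheta\eta/10$. By H2 and \eqref{eq:scatter}, eventually $\Xn\in\Omega_n$. Also $Y_n\le n^2\E^*Y_n$ eventually. Then \eqref{eq:den} and \eqref{eq:env} give
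\[
\sup_g\Pi_g(E\mid\Xn)\le Ce^{\gamma n}Y_n\to0
\]
almost surely. Inequality \eqref{eq:transfer} and the triangle inequality complete the proof.
\end{proof}

\begin{proof}[Proof of the second assertion of Theorem~\ref{th:group}(ii)]
Fix a large $n$ and a sample in general position that satisfies \eqref{eq:finite}. Constants in this proof may depend on the sample. Choose a facet of its convex hull. The hyperplane of the facet contains exactly $d$ observations and bounds an open half-space $O$ that contains none. After a rigid motion, which can be absorbed in $g$, we may assume $O=\{x_1<0\}$.

Put $\mathbf D_\sigma=\mathrm{diag}(\sigma,1,\dots,1)$ and $g_\sigma(x)=\mathbf D_\sigma^{-1}x$. As $\sigma\downarrow0$, the density $h_{g_\sigma}$ increases to
\[
h_0(u)=(\det\Lambda)^{a_1/2}\det(\mathbf D_0+\Lambda+mm\tp)^{-s}.
\]
We first show that $\int h_0(u)p_u([n])\,\dd u=\infty$. For $t=2^{-k}$, $k\ge1$, the sets
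\[
\mathcal K_t=\{(\mathbf D_tm,\mathbf D_t\Lambda\mathbf D_t):(m,\Lambda)\in\mathcal K\}
\]
are disjoint and have $\dd u$-measure $ct$. On $\mathcal K_t$ we have $h_0\ge ct^{a_1-2s}=ct^{-a_2-1}$. Consider the partition in which the $d$ observations on the hyperplane are singletons and the others form one cluster. Each singleton is fixed by $\mathbf D_t$, so its marginal density is at least $c/t$. The set $\{\|\mu\|\le1,\ \Id\preceq\Sigma\preceq2\Id\}$ has $Q_u$-probability at least $ct^{\nu_0}$, so the large cluster has marginal density at least $ct^{\nu_0}$. Thus $\mathcal K_t$ contributes at least $ct^{\nu_0-d-a_2}\ge c$, and the integral diverges.

On the other hand, expansion in principal minors gives $\det(\mathbf D_0+\Lambda+mm\tp)\ge\Lambda_{11}+m_1^2$. By \eqref{eq:finite}, the same integral is finite over $\{\Lambda_{11}+m_1^2\ge\delta\}$ for every $\delta>0$. Monotone convergence now shows that $\Lambda_{11}+m_1^2\to0$ in $\Pi_{g_\sigma}$-probability as $\sigma\downarrow0$.

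By the Lipschitz property of \eqref{eq:student}, the posterior laws of $\Lambda^{-1/2}(\mu_i-m)$ given $u$ and the partition form a tight family, since $n$ is fixed. So the first coordinate $\mu_{i,1}$ of every $\mu_i$ tends to zero in probability. On $\mathcal C_n$ we have $(\Sigma_i)_{11}\ge(X_{i,1}-\mu_{i,1})^2/(C_0n)$. Hence, on that event, $\int_O\phi_{\theta_i}$ tends to $1/2$ in probability for each of the $n-d$ observations off the hyperplane.

We can therefore choose $\sigma=\sigma(\Xn)$ so that $\int_O\hat f_{[n]}\ge0.45$ with $\Pi_{g_\sigma}$-probability tending to one as $n\to\infty$. Since $\E[|\int_O(f-\hat f_{[n]})|\mid u,\theta_{[n]}]\le n^{-1/2}+\alpha/n$, the same is true of $\int_Of\ge0.4$. By the Glivenko--Cantelli theorem for half-spaces, $F^*(O)\to0$ almost surely. The posterior for the untransformed data is consistent, so $\int_Of_1\le0.1$ with probability tending to one. On the intersection of these events $\rho(f_1,f)\ge0.6$.
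\end{proof}

\subsection{Proof of additional lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
For $1\le J\le H$ and polynomials $q_1,\dots,q_J$ of degree at most two with rational coefficients, put
\[
U=\Big\{x:\sum_{j=1}^J\sum_{k=1}^n1\{e^{q_j(x)}\ge kf^*(x)/n\}\ge n\Big\}.
\]
Let $\mathcal U$ be the countable class of these sets, and let $D=(d+1)(d+2)/2$. On $n$ given points, the contribution of $q_j$ is determined by at most $n^2$ affine inequalities in its $D$ coefficients. These have at most $(n^2+1)^D$ patterns. So $\mathcal U$ has at most $s_n=H(n^2+1)^{DH}\le e^{3D\eta n}$ traces on $n$ points, for large $n$. The Vapnik--Chervonenkis inequality \citep[Theorem~12.5]{Dev96} states that the empirical law $F_n$ satisfies
\[
\Pb\Big(\sup_{U\in\mathcal U}|F_n(U)-F^*(U)|>t\Big)\le8s_ne^{-nt^2/32}.
\]
Take $\eta$ with $3D\eta=\eps^2/4096$, and let $\mathcal T_n$ be the set where the supremum is at most $\eps/8$. Then $\Xn\in\mathcal T_n$ eventually.

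Fix $\theta_G$ with $K_G\le H$ and $\rho(\hat f_G,f^*)>\eps$. Choose the $q_j$ so that $h=\sum_je^{q_j}$ is within $1/n$ of $\hat f_G$ in $L^1$. We have $h\ge f^*$ on $U$, and $h<(1+H/n)f^*$ outside $U$. Hence, for large $n$,
\[
\int_U(\hat f_G-f^*)\ge\int(\hat f_G-f^*)_+-\frac{H+2}n\ge\frac{3\eps}8 .
\]
On $\mathcal T_n$ we have $|G|^{-1}\sum_{i\in G}1_U(X_i)\le F_n(U)+|G^c|/n\le F^*(U)+\eps/4$. By Hoeffding's inequality, the conditional probability of $\mathcal T_n$ given $\theta_{G\cup B}$ is at most $\exp(-|G|\eps^2/32)\le e^{-\eta n}$.

Given $\theta_B$, the variable $K_{G\cup B}-K_B$ is a sum of independent Bernoulli variables with total mean at most $C\log n$. Markov's inequality for $n^{(K_{G\cup B}-K_B)/2}$ shows that it exceeds $H/2$ with probability at most $n^{-H/4}e^{C\sqrt n\log n}=e^{-\eta n/4+o(n)}$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:den}]
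We may assume $\gamma\le1$. Put $t=\gamma/12$ and $s=L/\gamma$. Finite Gaussian mixtures are $L^1$-dense among densities, so some sequence $q_k$ of them converges to $f^*$ almost everywhere. The functions
\[
\psi_k=1\{f^*\le M\}\log_+\frac{f^*}{(1-t)q_k+t(2\pi s)^{-d/2}}
\]
have a common $F^*$-integrable bound, and their limit is at most $-\log(1-t)<2t$. Fix $k$ with $\int\psi_kf^*<2t$, and let $q=(1-t)q_k+t\phi_{(0,s\Id)}$. Since $q(x)e^{\|x\|^2/(2s)}\ge(1-t)q_k(x)+t(2\pi s)^{-d/2}$, eventually every set $G$ in the statement satisfies
\[
\sum_{i\in G}\log\frac{f^*(X_i)}{q(X_i)}\le\frac{Ln}{2s}+\sum_{i\le n}\psi_k(X_i)\le(\gamma/2+2t)n .
\]
Write $q=\sum_{j\le J}w_j\phi_j$. By \eqref{eq:ratio} there are nonempty open sets $U_j$ on which $\phi_\theta\ge(1-t)\phi_j$ everywhere. Consider the event that, for each $j\le J$, the $j$th stick-breaking atom lies in $U_j$ and its weight is at least $(1-t)w_j$. On this event $f\ge(1-t)^2q$. By \eqref{eq:mass}, its prior probability is at least $e^{-C|g|^2}$. As $p_g(G)$ is the prior mean of $\prod_{i\in G}f(X_i)$ and $(1-t)^{2n}\ge e^{-4tn}$, the result follows.
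\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Write $Q_g=N_d(m,\Bm)\times IW(\nu_0,\Sm)$ and put $\beta=n^{-5}$. The norms of $m$, $\Bm^{\pm1}$ and $\Sm^{\pm1}$ are at most $CR^2$. Round $(m,(1+3\beta/2)\Bm,(1-\beta/2)\Sm)$ to a grid of mesh $c\beta/R^2$. This gives at most $(nR)^C$ triples $(m',\Bm',\Sm')$, with
\[
\|\Bm^{-1/2}(m'-m)\|\le\beta,\qquad(1+\beta)\Bm\preceq\Bm'\preceq(1+2\beta)\Bm,\qquad(1-\beta)\Sm\preceq\Sm'\preceq\Sm .
\]
Let $Q$ be the corresponding base measure. By \eqref{eq:ratio} and the form of the inverse-Wishart density, $Q_g\le e^{C\beta}Q$. As there are at most $n$ clusters, $p_g(A;E)\le e^{C\beta n}p_Q(A;E)$.

For the reverse bound consider one cluster. Replacing $\Sm$ by $\Sm'$ multiplies \eqref{eq:student} by at most $(1-\beta)^{-d(\nu_0+n)/2}$. A draw from $N_d(m',\Bm')$ is a draw from $N_d(m,\Bm)$ plus an independent $\xi\sim N_d(m'-m,\Bm'-\Bm)$. By \eqref{eq:Qg}, $\Bm\preceq C\Sm$ for all $g$. The Lipschitz property of \eqref{eq:student} shows that adding $\xi$ multiplies its expectation by at most
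\[
\E\exp\big(Cn^{3/2}\|\Sm^{-1/2}\xi\|\big)\le\E\exp\{Cn^{-1}(1+\|Z\|)\}\le1+C/n,
\]
where $Z$ is standard normal. Multiplying over clusters and summing over partitions gives $p_Q(A)\le Cp_g(A)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:height}]
There is a grid of at most $n^C$ parameters such that each $\theta$ in the statement has a grid point $\theta'$ with $2\Sigma\preceq\Sigma'\preceq3\Sigma$ and $\|\Sigma^{-1/2}(\mu-\mu')\|\le1$. By \eqref{eq:ratio}, $\phi_\theta\le C\phi_{\theta'}$. For each grid point and each $k\le n$,
\[
\E^*\sum_{|I|=k}\prod_{i\in I}\phi_{\theta'}(X_i)1\{f^*(X_i)\le M_0\}\le\binom nkM_0^k\le(eM_0n/k)^k .
\]
Markov's inequality, a union bound over $(\theta',k)$ and the Borel--Cantelli lemma give the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Put $k=|B|$, which we may assume is positive. Fix $K\ge H/2$ and ordered cluster sizes $n_1,\dots,n_K$ with sum $k$. For kernels $\phi_1,\dots,\phi_K$ with parameters drawn from $Q^K$, put
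\[
b_j(x)=\frac{n_j\phi_j(x)}{nh_j}\in[0,1],\qquad\mathcal I=\int\prod_{i\in B}\sum_{j\le K}b_j(X_i)\,\dd Q^K .
\]
Use $(n_j-1)!\le n_j^{n_j}$ and sum over all labellings of the observations. These sizes then contribute to $p_Q(B;E'_B)$ at most
\begin{equation}\label{eq:up}
\frac{\alpha^Kn^k\,n^{K/4}}{K!\,(\alpha)_k}\,\mathcal I\le(Cn/k)^k\,\frac{n^{K/4}}{K!}\,\mathcal I .
\end{equation}

We next bound $p_Q(B)$ from below, using only a subset $J\subset\{1,\dots,K\}$ of the components. Fix $s\ge1$, on which constants may now depend. In the stick-breaking construction, require that $v_1\in[1/4,1/2]$ and that the first atom satisfies $\|\mu\|\le1$ and $s\Id\preceq\Sigma\preceq2s\Id$. Require also that the next $|J|$ stick variables lie in the intervals $[n_j/(4n),n_j/(2n)]$, $j\in J$. By \eqref{eq:mass}, this has probability at least $e^{-C|g|^2}n^{-2|J|}$ for large $n$. The corresponding weights are at least $n_j/(16n)$, so
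\[
f(x)\ge ce^{-\|x\|^2/s}\Big\{1+\sum_{j\in J}b_j(x)\Big\}.
\]
These $|J|$ atoms are unconstrained, and hence
\begin{equation}\label{eq:low}
p_Q(B)\ge c^ke^{-Ln/s-C|g|^2}\int n^{-2|J|}\prod_{i\in B}\Big\{1+\sum_{j\in J}b_j(X_i)\Big\}\,\dd Q^K .
\end{equation}
Now let $J$ contain each index independently with probability $1/8$. For numbers $b_j\in(0,1]$, with the convention $0/0=0$,
\[
1\ge\sum_j\E\frac{1\{j\in J\}\,b_j}{\sum_{l\in J}b_l}
=\frac18\sum_jb_j\,\E\frac1{b_j+\sum_{l\in J\setminus\{j\}}b_l}
\ge\frac18\Big(\sum_jb_j\Big)\E\frac1{1+\sum_{l\in J}b_l}.
\]
By Jensen's inequality, $\E\log(1+\sum_{j\in J}b_j)\ge\log(\frac18\sum_jb_j)$. Average \eqref{eq:low} over $J$ and apply Jensen's inequality again, inside the integral. Since $\E|J|=K/8$, we get
\[
p_Q(B)\ge c^ke^{-Ln/s-C\kappa^2n}\,n^{-K/4}\,\mathcal I .
\]
There are at most $2^k$ choices of $K$ and of the ordered sizes. With \eqref{eq:up}, this gives
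\[
\frac{p_Q(B;E_B')}{p_Q(B)}\le(Cn/k)^ke^{Ln/s+C\kappa^2n}\max_{K\ge H/2}\frac{n^{K/2}}{K!}
\le(C/\tau)^{\tau n}\,e^{Ln/s+C\kappa^2n-\eta n/4+o(n)} .
\]
Choosing first $s$ large, and then $\tau$ and $\kappa$ small, makes this at most $e^{-\eta n/5}$ for large $n$.
\end{proof}

\end{document}
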